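\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nom}{\mathcal{N}}

\title{\LARGE\bf Strict Feasibility Suffices: Model-Free Perfect Periodic Tracking for Almost Every Bounded, Invertible Plant without Excess Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic disturbance observer removes the tracking error of Model Predictive Control (MPC), provided that the closed loop settles on an orbit with the period of the reference. Large unmodelled dynamics can make this impossible. We prove that, for almost every smooth discrete-time plant in a broad class, perfect tracking needs only feasibility. The plant must have an invertible state map, a compact invariant state set, no more inputs than states, and fewer inputs than measured and tracked outputs combined. Suppose that from every state some open-loop input tracks the periodic reference asymptotically and eventually keeps a margin from the input constraints. Then one fixed output-feedback controller also drives the error to zero. It is given no model, state dimension or period, and the plant may be unstable, chaotic or non-minimum phase. Input constraints hold at all times, and measurement noise with a known bound leaves an error at most proportional to that bound. The main step is a transversality argument that derives controllability and observability along the reference. Genericity cannot be dropped. The controller has growing memory, and we do not claim that it is computationally efficient.
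\end{abstract}

\section{Introduction}
MPC tracks a reference only as well as its model predicts the plant. Offset-free MPC \cite{maeder} removes the resulting error at setpoints by estimating a constant disturbance. Pabon et al.\ \cite{pabon} extended this idea to references of period $N$. Their scheme, $\Pi$-MPC, estimates an $N$-periodic disturbance, and it tracks accurately on a soft robot and a race car with very crude models.

These results suggest a general principle: a periodic reference that the plant is able to follow can be tracked perfectly, however complicated the unmodelled dynamics are. The existing guarantee \cite[Thm.~1]{pabon} falls short of this, because it assumes that the closed loop converges to an $N$-periodic trajectory.

That assumption contains most of the difficulty. A plant may follow the reference only along an unstable motion, and its hidden states may move subharmonically or chaotically while it does so. Feasibility also says nothing about whether this motion can be observed or stabilized.

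For linear plants, the rank conditions for regulation hold generically once there are enough inputs \cite{davison,wonham}, and \cite{pabon} justifies its conditions on the nominal model in this way. We prove a global statement of this kind for the nonlinear plant itself.

\textbf{Statement of Contributions:} We consider $C^2$ plants with $n$ states, $n_u$ inputs, $n_y$ measured outputs and $n_r$ tracked outputs, where $n_u\le n$ and $n_u<n_y+n_r$.
\begin{enumerate}
\item For each periodic reference, almost every plant satisfies controllability and observability conditions along that reference, which we call regularity (Prop.~\ref{prop:generic}).
\item One model-free controller achieves perfect tracking for every regular plant that is invertible on a compact invariant set from which the reference is strictly feasible (Thm.~\ref{thm:main}). We assume no convergence, stability, fading memory, minimum phase or relative degree.
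\item Strict feasibility holds when the mismatch to a stable linear model without zeros on the unit circle is bounded in amplitude and the input range covers it (Prop.~\ref{prop:feasible}).
\item Our assumptions hold on an open set of plants on which no controller can meet the convergence hypothesis of \cite{pabon}. Without regularity, they do not suffice even for a controller that knows the plant (Prop.~\ref{prop:examples}).
\end{enumerate}

\textbf{Related Work:} Kuntz and Rawlings \cite{kuntz} prove stability of offset-free MPC under sufficiently small mismatch, and richer disturbance models are studied in \cite{krupa,braendle}. Robust periodic regulation of minimum-phase systems is treated in \cite{astolfi}. Bin et al.\ \cite{bin} give a continuous-time problem for which no smooth finite-dimensional regulator is exact under unstructured perturbations. Our controller is not finite-dimensional.

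Universal adaptive controllers search among candidates, one of which is assumed to work \cite{martensson,pomet}. Other designs for large nonlinear uncertainty measure the state and assume a Lipschitz bound \cite{xie} or a robust controller for each candidate model \cite{ho}. Here the existence of a suitable feedback is derived from open-loop feasibility.

Our genericity argument follows the method of Aeyels \cite{aeyels} and Takens \cite{takens}, in the measure-theoretic form of \cite{sauer}; see \cite{stark} for forced systems. Observability for all inputs is known to be generic when $n_u<n_y$ \cite{gauthier,ammar}. Restricting attention to trajectories on the reference lets us reach $n_u<n_y+n_r$, which includes single-input single-output plants, and also gives controllability. Stabilizing unstable motions by small input corrections is the idea behind chaos control \cite{ogy}.

The learning rule combines real-time heuristic search \cite{korf} with the optimistic Lipschitz envelopes of Yang et al.\ \cite{yang}, who bound regret in episodic problems with measured state. We apply these ideas to input-output records along a single trajectory. To our knowledge, no earlier result derives exact output-feedback tracking of generic nonlinear plants from feasibility.

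\textbf{Outline:} Sec.~\ref{sec:setup} states the problem. Sec.~\ref{sec:generic} constructs a Lyapunov function for generic plants, and Sec.~\ref{sec:control} gives the controller and the main theorem. Sec.~\ref{sec:mismatch} treats large mismatch, Sec.~\ref{sec:examples} gives two examples, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}
\textbf{Notation:} All vectors and tuples carry the maximum norm $\|\cdot\|$. Spaces of infinite sequences carry the product topology. Spaces of $C^2$ maps carry the topology of $C^2$ convergence on compact sets.

The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x(t+1)&=f(x(t),u(t)),\\
y(t)&=g(x(t)),\qquad z(t)=Hy(t),
\end{aligned}
\end{equation}
where $f:\R^n\times\R^{n_u}\to\R^n$ and $g:\R^n\to\R^{n_y}$ are $C^2$ and $H\in\R^{n_r\times n_y}$ has full row rank $n_r\ge1$. The reference satisfies $r(t+N)=r(t)$, and the error is $e=z-r$. Inputs must lie in a compact set $\U$ with nonempty interior. We say that there are \emph{no excess inputs} if
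\begin{equation}\label{eq:dims}
n_u\le n,\qquad n_u<n_y+n_r .
\end{equation}
This holds whenever $n_u=n_r\le n$, and for the dimensions of both experiments in \cite{pabon}.

\begin{assumption}[Bounded and invertible]\label{ass:plant}
There is a nonempty compact set $\X$ with $f(\X\times\U)\subseteq\X$. For each $u\in\U$, the map $f(\cdot,u)$ is injective on $\X$, and $\partial_xf$ is invertible on $\X\times\U$.
\end{assumption}

\begin{assumption}[Strict feasibility]\label{ass:feas}
For every $x(0)\in\X$ there is an input sequence in $\U$, with all its limit points in $\operatorname{int}\U$, for which $e(t)\to0$.
\end{assumption}

Invertibility holds for any plant obtained by sampling a smooth ordinary differential equation. The input in Assumption~\ref{ass:feas} may depend arbitrarily on the plant and its initial state, and it need not be periodic. Apart from the margin to the boundary of $\U$, this assumption is necessary for any controller to track from all of $\X$.

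The controller measures $y(t)$ and $e(t)$, each with an error of norm at most $\nu\ge0$. It knows only $\U$ and $\nu$.

A property holds for \emph{almost every plant} if there is a degree such that, for every $C^2$ pair $(f,g)$, it holds for $(f,g)+\theta$ for Lebesgue-almost every pair $\theta$ of polynomial maps of at most that degree \cite{sauer}.

\section{Generic Plants along a Periodic Reference}\label{sec:generic}
We first define regularity and show that it is generic (Prop.~\ref{prop:generic}). We then select a family of zero-error trajectories (Lemma~\ref{lem:family}) and build a Lyapunov function from it (Prop.~\ref{prop:clf}). The controller does not need to know any of these objects.

\subsection{Regular plants}
A \emph{walk} of length $\ell$ is a trajectory $x_0,u_0,\dots,u_{\ell-1},x_\ell$ of \eqref{eq:plant} along which $A_t=\partial_xf(x_t,u_t)$ is invertible. Its linearization is $\xi_{t+1}=A_t\xi_t+B_t\mu_t$ with output $C_t\xi_t$, where $B_t=\partial_uf(x_t,u_t)$ and $C_t=\partial_xg(x_t)$. The walk is
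\begin{itemize}
\item \emph{on target} if each $Hg(x_t)$ is one of the values of $r$;
\item \emph{closed} if $\ell\ge1$ and $x_\ell=x_0$;
\item \emph{nondegenerate} if every $\xi_\ell$ is reachable from $\xi_0=0$ and, for $\mu=0$, the outputs at times $0,\dots,\ell$ determine $\xi_0$.
\end{itemize}
Two walks with the same inputs are \emph{twins} if $g(x_t)=g(x_t')$ and $x_t\ne x_t'$ for all $0\le t\le\ell$. Fix a word $\pi=(\pi_0,\dots,\pi_{2n})$ of distinct points of $\U$, and put
\[
T=17n^2N .
\]

\begin{definition}
The plant is \emph{regular} if
\begin{itemize}
\item[(R1)] every on-target walk of length $2nN$ with at least $2n$ distinct states is nondegenerate;
\item[(R2)] every closed on-target walk of length at most $2nN$ is nondegenerate when traversed $n$ times;
\item[(R3)] there are no on-target twins of length $16n^2$;
\item[(R4)] there are no twins with inputs $\pi_0,\dots,\pi_{2n-1}$.
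\end{itemize}
\end{definition}

\begin{proposition}\label{prop:generic}
Let \eqref{eq:dims} hold, and fix $H$, $r$ and $\pi$. Then almost every plant is regular, with perturbations of degree at most $4T$. The regular plants also contain a dense $G_\delta$ set.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

The underlying count is simple. An on-target walk has $n_u-n_r$ free parameters per step. Loss of controllability imposes $n_u$ equations per step, and loss of observability imposes $n_y$. Under \eqref{eq:dims}, both exceed $n_u-n_r$. The proof must also handle walks that revisit states.

\subsection{Zero-error trajectories}
A \emph{block} of length $M$ is a pair $s=(x,v)\in\X\times\U^M$ of an initial state and an input word. Let $y_0,\dots,y_{M-1}$ be its outputs and $F_M(s)$ the state after $M$ steps. Its \emph{record} and \emph{peak error} are
\begin{align*}
Y_M(s)&=(v,y_0,\dots,y_{M-1}),\\
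c_M(s)&=\max_{0\le t<M}\|Hy_t-r(t)\| .
\end{align*}
The maps $F_M$, $Y_M$ and $c_M$ are Lipschitz on $\X\times\U^M$.

A trajectory $(\bar x_t,\bar u_t)_{t\ge0}$ in $\X\times\operatorname{int}\U$ is \emph{exact} if $Hg(\bar x_t)=r(t)$ for all $t$. We write $\bar v=(\bar u_0,\dots,\bar u_{T-1})$.

\begin{lemma}\label{lem:family}
Let the plant be regular and satisfy Assumptions~\ref{ass:plant}--\ref{ass:feas}. There are a nonempty compact set $\T$ of exact trajectories, invariant under the time shift by $N$, and constants $M_0,\eta_0>0$ and $C_0\ge1$ with the following properties.
\begin{itemize}
\item[(a)] For each multiple $M\ge M_0$ of $N$, every $x\in\X$ can be steered in $M$ steps, with inputs in $\U$, to the initial state of a member of $\T$.
\item[(b)] For each member of $\T$ and each $x\in\X$ with $\|x-\bar x_0\|\le\eta_0$, there is $v\in\U^T$ with $F_T(x,v)=\bar x_T$ and $\|v-\bar v\|\le C_0\|x-\bar x_0\|$.
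\item[(c)] Let $\Nom$ be the set of records $Y_T(\bar x_0,\bar v)$ of members of $\T$. If the records of $s,s'\in\X\times\U^T$ are within $\eta_0$ of $\Nom$, then $\|s-s'\|\le C_0\|Y_T(s)-Y_T(s')\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $x\in\X$ and a trajectory $(x(t),u(t))$ from $x$ as in Assumption~\ref{ass:feas}. Let $\T_x$ be the set of limit points of its shifts by $kN$ as $k\to\infty$. This set is nonempty, compact and invariant under the shift by $N$, and its members are exact.

Suppose some member has $\bar x_{iN}=\bar x_{jN}$ with $0\le i<j\le2n$. Then replace $\T_x$ by the periodic repetition of this piece, together with its shifts by multiples of $N$. Now (R2) applies to every member. If there is no such coincidence, (R1) applies to every member. In both cases the initial state of some member is a limit point of $(x(kN))_k$, and every member begins with a nondegenerate walk of length less than $T$. Since the $A_t$ are invertible, at each $(\bar x_0,\bar v)$,
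\begin{equation}\label{eq:ranks}
\partial_vF_T\text{ is onto and }Y_T\text{ is an immersion.}
\end{equation}

The pairs $(\bar x_0,\bar v)$ form a compact subset of $\X\times(\operatorname{int}\U)^T$. Hence \eqref{eq:ranks} and the implicit function theorem give (b) for $\T_x$, with uniform constants $\eta_x$ and $C_x$.

At some time $kN$, the trajectory from $x$ is at distance less than $\eta_x$ from the initial state of a member of $\T_x$. The same inputs achieve this from a neighborhood of $x$ in $\X$, and $T$ further steps lead exactly onto that member. Finitely many such neighborhoods cover $\X$. Let $\T$ be the union of the corresponding sets $\T_x$. Then (b) holds. So does (a), because the plant can follow a member for any number of periods.

Suppose (c) fails for all constants. Then there are $s_i,s_i'$ whose records approach $\Nom$ and satisfy
\[
\|s_i-s_i'\|>i\,\|Y_T(s_i)-Y_T(s_i')\| .
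\]
Along a subsequence, $s_i$ and $s_i'$ converge to blocks with a common record $Y_T(\bar x_0,\bar v)\in\Nom$. If either limit started at a state other than $\bar x_0$, injectivity would give on-target twins of length $T-1\ge16n^2$, contrary to (R3). Thus both sequences converge to $(\bar x_0,\bar v)$. The displayed inequality now contradicts the immersion property in \eqref{eq:ranks}.
\end{proof}

\subsection{An input-output Lyapunov function}
The next result gives a control Lyapunov function $W$ and a feedback $\kappa$ that tolerate errors in both the record and the input. Neither needs to be continuous. We drop the subscript $M$ from $F_M$, $Y_M$ and $c_M$.

\begin{proposition}\label{prop:clf}
Let the plant be regular and satisfy Assumptions~\ref{ass:plant}--\ref{ass:feas}. For every sufficiently large multiple $M$ of $N$, there are maps $W:\X\times\U^M\to[0,16]$ and $\kappa:\X\times\U^M\to\U^M$ such that the following holds for all sufficiently large $L$. For all blocks $s,s'$ and all $v\in\U^M$, the block $s^+=(F(s'),v)$ satisfies
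\begin{equation}\label{eq:clf}
\frac{c(s^+)}{L}+2W(s^+)\le W(s)+L\delta,
\end{equation}
where $\delta=\|(Y(s),\kappa(s))-(Y(s'),v)\|$.
\end{proposition}
\begin{proof}
Take $M\ge\max\{M_0,T\}+T$. Let $s_T$ be the block formed by the last $T$ steps of $s$, and let $\rho(s)$ be the distance from $Y_T(s_T)$ to $\Nom$. Let $\Lambda\ge1$ be a Lipschitz constant of $F_T$, $\rho$ and $c$, and set
\[
\eta=\frac{\eta_0}{2\Lambda C_0},\qquad K=\Lambda^2C_0^2 .
\]

There is $\zeta>0$ with the following property. If the last $2n+1$ inputs of $s$ are within $\zeta$ of $\pi$, then
\begin{equation}\label{eq:probe}
\|Y(s)-Y(s')\|\le\zeta\ \Rightarrow\ \|F(s)-F(s')\|\le\eta/\Lambda .
\end{equation}
Otherwise compactness gives two blocks with equal records, inputs ending in $\pi$, and different final states. Their states then differ at all times, contrary to (R4).

Call $s$ a \emph{tracking block} if $\rho(s)\le\eta$. Call it a \emph{probing block} if $\rho(s)>\eta$ and its last $2n+1$ inputs are within $\zeta$ of $\pi$. Define
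\[
W(s)=\begin{cases}\rho(s)/\eta&\text{for tracking blocks,}\\4&\text{for probing blocks,}\\16&\text{otherwise.}\end{cases}
\]
Let $L\ge\max c$, so that the left side of \eqref{eq:clf} is at most $33$. Put $\delta_0=\min\{\zeta,\eta/K\}$ and let $L\ge33/\delta_0$. Then \eqref{eq:clf} holds whenever $\delta>\delta_0$. It remains to define $\kappa$ and to treat $\delta\le\delta_0$.

\emph{Blocks with $W(s)=16$.} Let $\kappa(s)$ be any word ending in $\pi$. Since $\delta\le\zeta$, we have $W(s^+)\le4$, and the left side of \eqref{eq:clf} is at most $9$.

\emph{Probing blocks.} By Lemma~\ref{lem:family}(a), we can let $\kappa(s)$ steer $F(s)$ onto a member of $\T$ in $M-T$ steps and then follow it. Thus $\rho(F(s),\kappa(s))=0$. By \eqref{eq:probe}, $s^+$ is within $\eta/\Lambda$ of $(F(s),\kappa(s))$, so $\rho(s^+)\le\eta$. The left side of \eqref{eq:clf} is at most $3$.

\emph{Tracking blocks.} Choose a member of $\T$ that attains the distance $\rho(s)$. Lemma~\ref{lem:family}(c) gives
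\[
\|F(s)-\bar x_T\|\le\Lambda C_0\rho(s)\le\eta_0 .
\]
Apply Lemma~\ref{lem:family}(b) to this member shifted by $T$. Let $\kappa(s)$ consist of the resulting $T$ inputs, which steer $F(s)$ to $\bar x_{2T}$, followed by the inputs of the member. The block $(F(s),\kappa(s))$ has $\rho=0$. It lies within $\Lambda C_0^2\rho(s)$ of a block with zero error, so its peak error is at most $K\rho(s)$.

Since $\rho(s')\le\rho(s)+\delta\le\eta_0$, Lemma~\ref{lem:family}(c) also gives $\|F(s)-F(s')\|\le\Lambda C_0\delta$. Therefore
\[
\rho(s^+)\le K\delta\le\eta,\qquad c(s^+)\le K(\rho(s)+\delta).
\]
The left side of \eqref{eq:clf} is at most
\[
\frac{K\eta}{L}W(s)+\Big(\frac KL+\frac{2K}{\eta}\Big)\delta,
\]
which proves \eqref{eq:clf} for large $L$.
\end{proof}

\section{Model-Free Periodic Tracking Control}\label{sec:control}
We now give a controller that learns a lower bound on $W$ from measured records.

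\subsection{Controller formulation}
Fix an enumeration $(M_i,L_i)_{i\ge1}$ of all pairs of positive integers. Epoch $i$ uses $(M,L)=(M_i,L_i)$ and applies input words $v_0,v_1,\ldots\in\U^M$. Let $w_{k+1}$ be the measured record, and $\hat c_k$ the largest measured error norm, while $v_k$ is applied.

Starting from $Q_1\equiv0$, define
\begin{align}
J_k(w)&=\min_{v\in\U^M}Q_k(w,v),\label{eq:J}\\
q_k&=\hat c_k/L+2J_k(w_{k+1})-4L\nu,\label{eq:q}\\
Q_{k+1}(\sigma)&=\max\{Q_k(\sigma),\ q_k-L\|\sigma-\sigma_k\|\},\label{eq:Q}
\end{align}
where $\sigma_k=(w_k,v_k)$. Each $Q_k$ and $J_k$ is nonnegative and $L$-Lipschitz, and the minimum in \eqref{eq:J} is attained. The factor $2$ weights the future more than the present, which forces the error to decay.

\begin{algorithm}[H]
\caption{Model-Free Periodic Tracking}\label{alg:main}
\begin{algorithmic}
\For{epochs $i=1,2,\dots$}
\State Set $(M,L)=(M_i,L_i)$ and $Q_1\equiv0$
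\State Apply any $v_0\in\U^M$ and measure $w_1$
\For{$k=1,2,\dots$}
\State Apply a minimizer $v_k\in\U^M$ of $Q_k(w_k,\cdot)$
\State Measure $w_{k+1}$, $\hat c_k$ and compute $q_k$ by \eqref{eq:q}
\State If $q_k>L$, end the epoch; otherwise apply \eqref{eq:Q}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Ties may be broken arbitrarily, for example in favor of the plan of a nominal MPC.

\subsection{Convergence analysis}
\begin{theorem}\label{thm:main}
Let $r$ be periodic and let the plant be regular, which under \eqref{eq:dims} holds for almost every plant. Suppose Assumptions~\ref{ass:plant}--\ref{ass:feas} hold. Then there are finite constants $\Gamma$ and $p$, independent of $\nu$, such that for every $x(0)\in\X$ and every admissible noise, Alg.~\ref{alg:main} keeps $u(t)\in\U$, uses finitely many epochs, and achieves
\[
\limsup_{t\to\infty}\|z(t)-r(t)\|\le\Gamma\nu .
\]
If $\nu=0$, then $z(t)-r(t)\to0$ and
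\[
\sum_{t=0}^\infty\|z(t)-r(t)\|^p\le\Gamma .
\]
\end{theorem}
\begin{proof}
The inputs lie in $\U$ by construction.

\emph{Step 1: Some epoch never ends.} An epoch may start at any phase of $r$. Every shift of $r$ takes the same values, so the plant is regular for it. Every shift also satisfies Assumption~\ref{ass:feas}, since one can apply arbitrary inputs until phase zero. Hence one pair $(M,L)=(M_{i^*},L_{i^*})$ satisfies Prop.~\ref{prop:clf} for all $N$ phases, with $L\ge33$ and $L\ge\max c$.

Suppose epoch $i^*$ is reached. Take $W$, $\kappa$ and $c$ for its starting phase, and let $s_k$ be the true block during which $v_k$ is applied. We prove by induction that the epoch continues and that
\begin{equation}\label{eq:optimism}
Q_k(Y(s),\kappa(s))\le W(s)\quad\text{for all blocks }s .
\end{equation}
This holds for $k=1$. If it holds for $k$, then $J_k(Y(s_k))\le W(s_k)$, so $J_k(w_{k+1})\le W(s_k)+L\nu$. Together with $\hat c_k\le c(s_k)+\nu$, this gives
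\[
q_k\le c(s_k)/L+2W(s_k)-L\nu\le33\le L .
\]
Thus the epoch continues. Now apply \eqref{eq:clf} with $s'=s_{k-1}$ and $v=v_k$, so that $s^+=s_k$. Since $\|w_k-Y(s_{k-1})\|\le\nu$, every block $s$ satisfies
\[
q_k\le W(s)+L\|(Y(s),\kappa(s))-\sigma_k\| .
\]
By \eqref{eq:Q}, this proves \eqref{eq:optimism} for $k+1$. So at most $i^*$ epochs occur, and $i^*$ does not depend on $x(0)$, $\nu$ or the noise.

\emph{Step 2: The updates are $p$-summable.} Consider any epoch and the indices $k\ge1$ at which it does not end. Put
\[
\Delta_k=\max\{0,\ q_k-Q_k(\sigma_k)\}\in[0,L].
\]
For $j<k$ we have $Q_k(\sigma_k)\ge q_j-L\|\sigma_k-\sigma_j\|$, and therefore
\[
\Delta_k\le(L+1)\|(\sigma_k,q_k)-(\sigma_j,q_j)\| .
\]
We have $-4L\nu\le q_k\le L$, and the sets $\U$ and $g(\X)$ are bounded. So the points $(\sigma_k,q_k)$ lie in a bounded subset of $\R^{D+1}$, where $D=M(2n_u+n_y)$. Those with $\Delta_k>\varepsilon$ are $\varepsilon/(L+1)$-separated. For $0<\varepsilon\le L$, their number is thus at most $C\varepsilon^{-(D+1)}$, with $C$ independent of $x(0)$. For $p\ge D+2$,
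\begin{equation}\label{eq:sum}
\sum_k\Delta_k^p\le\int_0^Lp\,\varepsilon^{p-1}C\varepsilon^{-(D+1)}\,d\varepsilon<\infty .
\end{equation}

\emph{Step 3: The error decays.} Let $a_k=J_k(w_k)=Q_k(\sigma_k)$, so that $a_1=0$. Since $Q_k$ is $L$-Lipschitz, \eqref{eq:Q} gives $Q_{k+1}\le Q_k+\Delta_k$. Hence $a_{k+1}\le J_k(w_{k+1})+\Delta_k$. Using \eqref{eq:q} and $q_k\le a_k+\Delta_k$, we obtain
\begin{equation}\label{eq:decay}
\hat c_k/L+2a_{k+1}\le a_k+3\Delta_k+4L\nu .
\end{equation}
In the last epoch, $\Delta_k\to0$ by \eqref{eq:sum}. Then \eqref{eq:decay} gives $\limsup a_k\le4L\nu$ and $\limsup\hat c_k\le8L^2\nu$. Consequently
\[
\limsup_{t\to\infty}\|e(t)\|\le9\nu\max_{i\le i^*}L_i^2 .
\]

Finally let $\nu=0$ and $p=2+(2n_u+n_y)\max_{i\le i^*}M_i$. In each epoch, Minkowski's inequality applied to finite truncations of \eqref{eq:decay} gives $\|a\|_{\ell^p}\le3\|\Delta\|_{\ell^p}$ and $\|\hat c\|_{\ell^p}\le6L\|\Delta\|_{\ell^p}$. This covers every block of the epoch except its first and, if the epoch ends, its last. The error in those blocks is bounded because $\X$ is compact. Summing \eqref{eq:sum} over at most $i^*$ epochs completes the proof.
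\end{proof}

\begin{remark}
Without noise, the error exceeds $\varepsilon$ at most $\Gamma\varepsilon^{-p}$ times. We have no useful bounds on $\Gamma$ and $p$, problem \eqref{eq:J} is nonconvex, and the stored data grow with time. Transients may visit all of $\X$, so further state constraints are not enforced. Genericity refers to the class of all discrete-time $C^2$ plants. For a plant with a prescribed structure, (R1)--(R4) must be checked.
\end{remark}

\section{Feasibility under Large Model Mismatch}\label{sec:mismatch}
Assumption~\ref{ass:feas} can be verified from a nominal model. Let $(A,B,C)$ be a linear model with $A$ Schur stable and tracked output $z_{\rm nom}$. Suppose $P(\lambda)=HC(\lambda I-A)^{-1}B$ has full row rank for $|\lambda|=1$. This is the tracking rank condition of \cite{pabon}, imposed on the whole unit circle. Then
\[
P^\dagger(\lambda)=P(1/\lambda)^\top\big(P(\lambda)P(1/\lambda)^\top\big)^{-1}
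\]
is a real rational right inverse of $P$ without poles on the circle. It acts on bounded two-sided sequences by convolution with a summable kernel. Let $\gamma$ be its induced norm, and let $u^r=P^\dagger r$ be the nominal $N$-periodic input.

\begin{proposition}\label{prop:feasible}
Suppose that for each $x(0)\in\X$ the model can be initialized so that $\|z(t)-z_{\rm nom}(t)\|\le\bar d$ for all $t$ and all input sequences in $\U$. If $\operatorname{int}\U$ contains the closed balls of radius $\gamma\bar d$ around $u^r(0),\dots,u^r(N-1)$, then Assumption~\ref{ass:feas} holds.
\end{proposition}
\begin{proof}
Fix $x(0)$. The set $\mathcal K$ of sequences with $\|u(t)-u^r(t)\|\le\gamma\bar d$ for all $t\ge0$ is convex and compact. For $u\in\mathcal K$, put $d[u](t)=z(t)-z_{\rm nom}(t)$ for $t\ge0$ and $d[u](t)=0$ for $t<0$. The map
\[
u\mapsto\big(P^\dagger(r-d[u])\big)\big|_{t\ge0}
\]
sends $\mathcal K$ into itself. It is continuous, because the kernel is summable and each $d[u](t)$ is a continuous function of finitely many inputs, bounded by $\bar d$. By the Schauder--Tychonoff theorem it has a fixed point $u$.

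The two-sided input $P^\dagger(r-d[u])$ has bounded model response $r-d[u]$ and agrees with $u$ for $t\ge0$. Since $A$ is stable, $z_{\rm nom}-(r-d[u])\to0$. This difference equals $z-r$. The input $u$ stays in a compact subset of $\operatorname{int}\U$.
\end{proof}

For example, the mismatch bound holds for
\begin{align*}
x_1(t+1)&=Ax_1+Bu+\alpha(x,u),\\
x_2(t+1)&=\psi(x,u),\qquad y=Cx_1+\beta(x),
\end{align*}
whenever $\alpha$ and $\beta$ are bounded. Their slopes, and the dimension and behavior of the hidden state $x_2$, play no role. If $\U$ is as in Prop.~\ref{prop:feasible} and Assumption~\ref{ass:plant} holds, Thm.~\ref{thm:main} applies to every regular plant of this form.

\section{Examples}\label{sec:examples}
\begin{proposition}\label{prop:examples}
Let $n=3$, $n_u=n_y=n_r=1$ and $H=1$, and let $r$ be any $N$-periodic reference.
\begin{itemize}
\item[(i)] For suitable $\X$ and $\U$, there is a nonempty open set of plants that satisfy Assumptions~\ref{ass:plant}--\ref{ass:feas} and have no trajectory in $\X\times\U$ whose input and output are both asymptotically $N$-periodic.
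\item[(ii)] There is a plant satisfying Assumptions~\ref{ass:plant}--\ref{ass:feas} such that, for every deterministic causal output-feedback controller, some $x(0)\in\X$ gives $|e(t)|\ge1$ for all $t\ge1$, even without noise.
\end{itemize}
\end{proposition}
\begin{proof}
With $x=(\xi,\omega)\in\R\times\R^2$, take
\[
f(x,u)=\big(\xi/2+u+h(\omega),\ \varphi(\omega)\big),\qquad g(x)=\xi,
\]
where $\varphi$ is a smooth diffeomorphism and $h$ is smooth with $|h|\le1$. Let $b=2\max|r|+4$, $\U=[-b,b]$ and $\X=[-2b-4,2b+4]\times\Omega$, where $\Omega$ is compact and $\varphi(\Omega)\subseteq\Omega$. Then Assumption~\ref{ass:plant} holds.

(i) Let $\Omega$ consist of $2N$ disjoint closed discs, with $\varphi$ mapping each into the interior of the next, cyclically. Let $h=1$ on the first $N$ discs and $h=-1$ on the others. Every sufficiently close plant satisfies Assumption~\ref{ass:plant}, cycles through the discs, and obeys
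\begin{equation}\label{eq:example}
y(t+1)=y(t)/2+u(t)+h(\omega(t))+\epsilon(x(t),u(t))
\end{equation}
with $\epsilon$ continuous and $|\epsilon|\le1/4$. Applying $u=0$ eventually gives $|y|\le3$. From then on, the intermediate value theorem provides at each step an input with $|u(t)|\le b-1$ and $y(t+1)=r(t+1)$. So Assumption~\ref{ass:feas} holds. By \eqref{eq:example}, the quantity $y(t+1)-y(t)/2-u(t)$ changes by at least $3/2$ between times $t$ and $t+N$. This excludes asymptotic $N$-periodicity.

(ii) Let $\Omega$ be a Smale horseshoe of $\varphi$, with $h=\pm1$ on its two halves. Every sequence of signs then occurs as $(h(\omega(t)))_{t\ge0}$. Equation \eqref{eq:example} holds with $\epsilon=0$, so Assumption~\ref{ass:feas} follows as before. Fix a controller and $\xi(0)$. The values $y(t)$ and $u(t)$ depend only on the signs before time $t$. We can therefore choose the signs successively so that $|e(t+1)|\ge1$.
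\end{proof}

In (i), all trajectories are bounded, yet no controller meets the convergence hypothesis of \cite[Thm.~1]{pabon}. Alg.~\ref{alg:main} tracks perfectly for almost every plant in this set. Part (ii) shows that regularity cannot be omitted from Thm.~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
For almost every bounded, invertible plant satisfying \eqref{eq:dims}, strict feasibility of a periodic reference from every state implies
\begin{itemize}
\item the existence of a robust input-output Lyapunov function,
\item perfect tracking by one controller that knows neither the plant nor the period, and
\item a residual error at most proportional to the known noise bound.
\end{itemize}
We do not know whether \eqref{eq:dims} or invertibility can be removed, or how far a nominal model can reduce the cost of learning.

\section*{Appendix}
We use standard facts about the dimension of semialgebraic sets \cite[Ch.~2]{bcr}. Such a set is a finite union of smooth submanifolds. Projection does not increase its dimension, and its dimension is at most that of its projection plus the largest fiber dimension. The same dimension rules hold for complex constructible sets. The real points of such a set have real dimension at most its complex dimension.

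\begin{lemma}\label{lem:count}
Let $\mathcal O\subseteq\R^a$ be open and $\Theta$ a finite-dimensional real vector space. Let $\Psi:\mathcal O\times\Theta\to\R^b$ be $C^1$ with $\partial_\theta\Psi$ onto everywhere. If $\Sigma\subseteq\R^b$ is semialgebraic of codimension greater than $a$, then $\Psi(\mathcal O,\theta)\cap\Sigma=\emptyset$ for almost every $\theta$.
\end{lemma}
\begin{proof}
Since $\Psi$ is a submersion, $\Psi^{-1}(\Sigma)$ is a finite union of $C^1$ submanifolds of dimension less than $\dim\Theta$. Its projection to $\Theta$ is a null set.
\end{proof}

A closed walk may use the same Jacobian several times. The next lemma handles this dependence.

\begin{lemma}\label{lem:eigen}
Let $\Phi(\mathbf A)$ be a fixed product of $\ell\ge1$ entries of $\mathbf A\in(\mathbb C^{n\times n})^E$, with repetitions allowed. The set of pairs $(\mathbf A,[\xi])$, where the line $[\xi]$ is spanned by an eigenvector of $\Phi(\mathbf A)$, has complex dimension at most $n^2E$. The same holds for left eigenvectors.
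\end{lemma}
\begin{proof}
For $1\le k\le n$, let $S_k$ be the set of $\mathbf A$ for which $\Phi(\mathbf A)$ has an eigenvalue of algebraic multiplicity at least $k$. It is a closed algebraic cone, so each of its irreducible components contains $0$. Let $\mathcal D$ be the $n$-dimensional subspace on which all entries of $\mathbf A$ equal one matrix $\operatorname{diag}(a_1,\dots,a_n)$. On $S_k\cap\mathcal D$, at least $k$ of the numbers $a_i^\ell$ coincide. Hence $\dim(S_k\cap\mathcal D)=n-k+1$.

Two irreducible subvarieties of $\mathbb C^m$ of dimensions $a$ and $b$ that meet do so in dimension at least $a+b-m$ \cite[Prop.~I.7.1]{hartshorne}. Therefore $\dim S_k\le n^2E-(k-1)$. Over $S_k\setminus S_{k+1}$, with $S_{n+1}=\emptyset$, the eigenlines form a set of dimension at most $k-1$. Adding these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:generic}]
Let $\Theta$ be the space of pairs of polynomial maps of degree at most $4T$, and write $(f,g)$ for the perturbed plant. Such polynomials can take arbitrary values and first derivatives at any $2T$ or fewer distinct points. Indeed, to affect only one point, multiply an arbitrary affine function by squares of affine functions that vanish at the other points and equal one at this point. All systems below involve at most $2T$ distinct arguments of $f$, and at most $2T$ of $g$.

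We classify violations of (R1)--(R4) by their \emph{pattern}. A pattern specifies the length, the coincidences among the unknowns, and the reference value taken at each on-target state. There are finitely many patterns, so it suffices to exclude each one for almost every $\theta$. We call the distinct states \emph{vertices} and the distinct state-input pairs \emph{edges}, and denote their numbers by $V$ and $E$. Each edge has a unique successor vertex.

\emph{Single walks.} Every vertex other than $x_0$ is a successor. Hence $V-E\le1$, and $V-E\le0$ for closed walks. Take one state per vertex and one input per edge as unknowns. They range over the open subset of $\R^{nV+n_uE}$ on which the vertices are distinct and the edges are distinct.

Let $\Psi$ list the $nE$ residuals of the state equation, the $n_rV$ residuals of the on-target condition, the Jacobians $A_j,B_j$ at each edge $j$, and the Jacobian $C_i$ at each vertex $i$. This map is $C^1$. By interpolation and the rank of $H$, the derivative $\partial_\theta\Psi$ is onto.

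Let $\Sigma_c$ and $\Sigma_o$ be the semialgebraic sets of Jacobians, with all $A_j$ invertible, for which reachability and observability fail, respectively. We apply Lemma~\ref{lem:count} to $\{0\}\times\Sigma_c$ and $\{0\}\times\Sigma_o$. It suffices to show that $\Sigma_c$ and $\Sigma_o$ have codimension greater than
\begin{align}
d&=n(V-E)+n_uE-n_rV\label{eq:d1}\\
&=(n-n_u)(V-E)+(n_u-n_r)V.\label{eq:d2}
\end{align}

\emph{(R1).} If reachability fails, there is a solution of $\lambda_t^\top=\lambda_{t+1}^\top A_t$ with $\lambda_\ell\ne0$ and $\lambda_{t+1}^\top B_t=0$ for all $t$. All $\lambda_t$ are nonzero. For fixed $(A_j)$ and a fixed line $[\lambda_\ell]$, this imposes at least $n_u$ independent linear conditions on each $B_j$. The line has $n-1$ parameters.

If observability fails, a nonzero solution of $\xi_{t+1}=A_t\xi_t$ satisfies $C_t\xi_t=0$ for all $t$. This likewise imposes at least $n_y$ conditions on each $C_i$. Thus
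\begin{align*}
\operatorname{codim}\Sigma_c&\ge n_uE-(n-1),\\
\operatorname{codim}\Sigma_o&\ge n_yV-(n-1).
\end{align*}
Using \eqref{eq:d1}, \eqref{eq:d2}, \eqref{eq:dims}, $V-E\le1$ and $V\ge2n$, we obtain
\begin{align*}
\operatorname{codim}\Sigma_c-d&\ge n_rV-(2n-1)>0,\\
\operatorname{codim}\Sigma_o-d&\ge(n_y+n_r-n_u)V-(2n-1)>0 .
\end{align*}

\emph{(R2).} Let $\Phi=A_{\ell-1}\cdots A_0$. Repeating the closed walk gives a time-invariant lifted system with state matrix $\Phi$. By the Cayley--Hamilton theorem and the Hautus test, failure over $n$ traversals means that the conditions above hold with $\lambda_\ell$ a complex left eigenvector of $\Phi$, or with $\xi_0$ a complex right eigenvector.

Allow complex Jacobians. By Lemma~\ref{lem:eigen}, the matrices $(A_j)$ and the eigenline together have no more parameters than $(A_j)$ alone. The linear conditions on $(B_j)$ and $(C_i)$ are counted as before. Passing back to real points gives
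\[
\operatorname{codim}\Sigma_c\ge n_uE,\qquad\operatorname{codim}\Sigma_o\ge n_yV .
\]
Since $V\le E$, \eqref{eq:d1} gives $d<n_uE$. By \eqref{eq:d2} and \eqref{eq:dims}, also $d\le(n_u-n_r)V<n_yV$.

\emph{(R3).} Count the vertices and edges of both twins together, so that $V-E\le2$. If $V<4n$, two of the $16n^2+1$ pairs $(x_t,x_t')$ coincide. Restricting to the interval between them gives closed on-target twins, for which $V\le E$. It therefore suffices to exclude on-target twins of length at most $16n^2$ that have $V\ge4n$ or $V\le E$.

Let $I$ be the number of distinct input values. Each is used at two different states, so $I\le E/2$. Take the vertices and the distinct input values as unknowns. They range over an open subset of $\R^{nV+n_uI}$.

Join $x_t$ to $x_t'$ for each $t$. The resulting graph on the vertices has $k\le V/2$ components. Equality of outputs along a spanning forest gives $n_y(V-k)$ equations. The on-target condition at one vertex of each component gives $n_rk$ more. Since $n_r\le n_y$, there are at least $(n_y+n_r)V/2$ of these equations. The state equation adds $nE$.

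By interpolation, the map listing all these residuals has a surjective $\theta$-derivative. The number of unknowns minus the number of equations is at most
\[
\Big(n-\frac{n_u}2\Big)(V-E)-\frac{n_y+n_r-n_u}{2}\,V .
\]
By \eqref{eq:dims}, this is negative if $V\le E$. If $V\ge4n$, it is at most $2n-n_u-2n<0$. Lemma~\ref{lem:count} applies with $\Sigma=\{0\}$.

\emph{(R4).} The inputs are fixed and distinct, so $E=4n$ and $V\le4n+2$. There are $nV$ unknowns and $4n^2$ state equations. The spanning forest gives at least $V/2$ further equations, and all are independent in $\theta$. Since
\[
(n-\tfrac12)V-4n^2\le(n-\tfrac12)(4n+2)-4n^2=-1,
\]
Lemma~\ref{lem:count} applies again. Hence almost every plant is regular.

Finally, for each excluded pattern, both the set of unknowns and the forbidden set of values of $\Psi$ are countable unions of compact sets. The plants that realize the pattern within one pair of these compact sets form a closed set. The plants that avoid all excluded patterns therefore form a $G_\delta$ set. It is dense, because $\theta$ can be taken arbitrarily small.
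\end{proof}

\end{document}
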